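# The Sandpile Group of Random Directed Bipartite Graphs at All Primes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a random directed bipartite graph with parts of sizes $n\ge m$ and constant edge probability $q$. The out-degrees on the larger side force a lower bound on every invariant factor of the sandpile group. We show that when $m\to\infty$ and $n\le \max(q,1-q)^{-(1-\varepsilon)m}$, this bound is attained up to the invariant factors of one further group, which is asymptotically Cohen–Lenstra distributed and independent of the degrees. This determines the sandpile group at all primes at once, and the exponent in the range cannot be increased. Within this range we find exactly when the $p$-rank has the limiting distribution of Bhargava, DePascale and Koenig, with $p$ and $m/n$ free to vary. The threshold $m/n=1/p$ persists for $p=o(n^{1/3})$ and breaks down when $p$ has order $n^{1/3}$. For $n^{1/3}\ll p\ll n^{2/3}$ there is no threshold, and the $p$-rank can have order $n^{2/3}$ although $pm/n\to\infty$.

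## 1. Introduction

Let $M$ be the Laplacian of a directed graph on $N$ vertices. Its rows lie in the lattice $\mathbb Z_0^N$ of integer vectors with sum zero, and the (total) sandpile group of the graph is
$$\Gamma=\mathbb Z_0^N/\langle\text{rows of }M\rangle .$$
The corank of $M$ modulo a prime $p$ is one more than the $p$-rank of $\Gamma$.

For Erdős–Rényi directed graphs, Koplewitz [K1] found the limiting distribution of the Sylow subgroups of $\Gamma$. Nguyen and Wood [NW] then proved that the whole group converges in distribution to the random finite abelian group $H_\infty$ with
$$\mathbb P(H_\infty\cong F)=\nu(F)=\frac1{|F|\,|\mathrm{Aut}\,F|}\prod_{k\ge2}\zeta(k)^{-1}.\tag{1}$$
This probability measure is due to Cohen and Lenstra [CL]. The $p$-rank of $H_\infty$ equals $k$ with probability
$$\frac1{p^{k^2+k}}\,\frac{\prod_{i\ge k+2}(1-p^{-i})}{\prod_{i=1}^k(1-p^{-i})}.\tag{2}$$

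Bipartite graphs can behave differently. Suppose the parts have sizes $n$ and $\alpha n$. For undirected graphs, Koplewitz [K2] showed that the vertices of degree divisible by $p$ make the $p$-rank linear in $n$ when $\alpha<1/p$. For directed graphs and constant $1/p<\alpha\le1$, Bhargava, DePascale and Koenig [BDK] proved that the $p$-rank has limiting distribution (2). They allow $p=o(\sqrt n)$ and leave larger primes open. Singhal [S1] recently determined the Sylow $p$-subgroup for fixed $p$ and fixed $\alpha>1/p$; see [S2, FKSW] for the undirected case.

We ask how far the theorem of [BDK] extends when neither $p$ nor $\alpha$ is fixed. We answer this by determining the whole group.

Take vertex sets $V_1,V_2$ of sizes $n\ge m\ge 1$. Include each of the $2nm$ directed edges between them independently with constant probability $q\in(0,1)$. Put $\gamma=\max(q,1-q)$ and $\mu=q(1-q)$. We work in the range
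$$m\to\infty,\qquad m\le n\le\gamma^{-(1-\varepsilon)m},\tag{3}$$
where $\varepsilon>0$ is fixed. Thus $m$ can be as small as a constant multiple of $\log n$.

Write a finitely generated abelian group as $F=\bigoplus_{j\ge1}\mathbb Z/s_j(F)$, where $s_j(F)\ge0$ and $s_{j+1}(F)\mid s_j(F)$. Let $A$ be the matrix of edges from $V_1$ to $V_2$, and let $d_i$ be the out-degree of $i\in V_1$. Define
$$\mathcal D=\bigoplus_{i\in V_1}\mathbb Z/d_i,\qquad \Delta=\bigoplus_{j>m}\mathbb Z/s_j(\mathcal D).$$
So $\Delta$ is obtained from $\mathcal D$ by discarding its first $m$ invariant factors.

**Theorem 1.1.**

(i) *For every directed bipartite graph, $s_j(\Delta)$ divides $s_j(\Gamma)$ for all $j$.*

(ii) *Assume (3). The group $\Gamma$ has a quotient $H$, defined in Section 2, such that with probability $1-o(1)$,*
$$s_j(\Gamma)=s_j(\Delta)\,s_j(H)\quad\text{for all }j\ge1.\tag{4}$$
*The pair $(A,H)$ is within total variation distance $o(1)$ of $(A,H_\infty)$, where $H_\infty$ is independent of $A$.*

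For example, let $m\sim0.3n$. With high probability $\Delta=(\mathbb Z/2)^a\oplus(\mathbb Z/3)^b$ with $a\sim n/5$ and $b\sim n/30$, and $6\Gamma$ converges in distribution to $H_\infty$.

Say that the *rank law holds* along a sequence of triples $(n,m,p)$ if the total variation distance between the law of the $p$-rank of $\Gamma$ and (2) tends to zero. Put
$$\theta_k=\mathbb P\big(k\mid \mathrm{Bin}(m,q)\big),\qquad m_*=\Big(\frac{n^2}{2\pi\mu}\Big)^{1/3}.$$

**Theorem 1.2.** *Assume (3), and let $p$ be any sequence of primes. The rank law holds if and only if*
$$(m-n\theta_p)/\sqrt m\to+\infty .$$
*In particular, it holds whenever $m\ge(1+\varepsilon)(n/p+m_*)$. Moreover, with $\kappa,\lambda$ denoting positive constants:*

(a) *If $p=o(n^{1/3})$, the law holds for $m\ge(1+\varepsilon)n/p$ and fails for $m\sim\lambda n/p$ with $\lambda<1$.*

(b) *If $p\sim\kappa n^{1/3}$, there are $\lambda>1$ and $m\sim\lambda n/p$ for which the law fails.*

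(c) *Suppose $p/n^{1/3}\to\infty$ and $p=o(n^{2/3})$, and let $\lambda<1$. There is a choice of $m\sim\lambda m_*$ for which the law holds. There is another for which the $p$-rank is $(\lambda^{-1/2}-\lambda+o(1))m_*$ with high probability. In both cases $pm/n\to\infty$.*

For constant $\alpha$, the upper bound on $p$ in [BDK] can therefore be removed, though our error term is $o(1)$ rather than exponential. If $\alpha$ may vary, the conditions $\alpha>1/p$ and $p=o(\sqrt n)$ no longer suffice. By (c), making the graph more balanced can even destroy the rank law.

We also obtain the exact window in which the theorem of Nguyen and Wood extends to bipartite graphs.

**Corollary 1.3.** *Assume (3) and $(2m-n)/\sqrt n\to u\in[-\infty,\infty]$. Let $\mathcal N$ be a standard normal variable. For every finite abelian group $F$,*
$$\mathbb P(\Gamma\cong F)\to\mathbb P(\mathcal N\le u)\,\nu(F).$$

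In particular $\Gamma$ is trivial, which is the coEulerian property of [FL], with limiting probability about $0.4358\,\mathbb P(\mathcal N\le u)$. Finally, the exponent in (3) is optimal for every $q$.

**Proposition 1.4.** *Let $m\to\infty$ through the primes, with $n\gamma^m\to\infty$. Then no sequence of random groups $H$ converging in distribution to $H_\infty$ satisfies (4) with high probability.*

The count behind Theorem 1.1(i) extends Koplewitz's count [K2] from primes to prime powers. For a fixed modulus we use row exposure as in [BDK], but in a quotient lattice from which the forced torsion has been removed. From [NW] we take the division of the primes into ranges, and the use of the fact that a nonzero determinant has few prime factors. For large primes we use the greedy inverse Littlewood–Offord argument of Campos, Jenssen, Michelen and Sahasrabudhe [CJMS]. We record its output by integer data independent of $p$, so that one union bound covers all large primes.

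### 1.1. Notation

We write
$$M=\begin{pmatrix}-D&A\\ B&-E\end{pmatrix},$$
where $D$ and $E$ are the diagonal matrices of the row sums $d_i$ of $A$ and $e_j$ of $B$. The rows of $M$ are $X_i$ for $i\in V_1$ and $Y_j$ for $j\in V_2$. For $v=(x,y)$, with $x$ indexed by $V_1$ and $y$ by $V_2$,
$$X_i\cdot v=\sum_jA_{ij}(y_j-x_i),\qquad Y_j\cdot v=\sum_iB_{ji}(x_i-y_j).$$
A set as a subscript on a matrix selects rows, and as a superscript selects columns. The all-ones vector is $\mathbf 1$.

For a prime power $k=p^a$, let $r_k(F)=\dim_{\mathbb F_p}p^{a-1}F/p^aF$. This is the number of $j$ with $k\mid s_j(F)$, so the $p$-adic valuation of $s_j(F)$ is
$$v_p(s_j(F))=\#\{a\ge1:r_{p^a}(F)\ge j\}.\tag{5}$$
Let $I_k=\{i\in V_1:k\mid d_i\}$ and $N_k=|I_k|$. Then $r_k(\mathcal D)=N_k$ and $r_k(\Delta)=\max(N_k-m,0)$.

Positive constants $c,C$ depend only on $q$ and $\varepsilon$ and may change between occurrences. In Sections 3–6 we assume (3) and take $m$ large.

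### 1.2. Structure of the paper

Section 2 proves the lower bound and reduces (4) to rank conditions, which Section 3 verifies. Section 4 finds the distribution of $H$ modulo a fixed integer. Section 5 shows that large primes rarely divide $|H|$. Section 6 combines these results, and Section 7 proves the remaining statements.

## 2. The part forced by the degrees

This section is deterministic. Let $Q=\mathbb Z_0^{n+m}/\langle X_i:i\in V_1\rangle$, let $T$ be its torsion subgroup, and put
$$\Lambda=Q/T,\qquad H=\Lambda/\langle Y_j:j\in V_2\rangle .$$
If all $d_i\ge1$, the $X_i$ are linearly independent and $\Lambda\cong\mathbb Z^{m-1}$.

**Lemma 2.1.** *Let $F$ be a finitely generated abelian group, $R=\langle g_1,\dots,g_t\rangle$ a subgroup, and $k=p^a$. Then $r_k(F/R)\ge r_k(F)-t$. Suppose some homomorphism $F\to(\mathbb Z/k)^I$ sends the $g_l$ to vectors that are linearly independent modulo $p$. Then equality holds, and $R\cap kF=kR$.*

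*Proof.* The number $r_k(F/R)$ is the dimension of $p^{a-1}F/(p^aF+(R\cap p^{a-1}F))$. Every subgroup of $R$ is generated by $t$ elements, which gives the inequality.

Under the further hypothesis the images of the $g_l$ extend to a basis of $(\mathbb Z/k)^I$. So some homomorphism $\phi:F\to(\mathbb Z/k)^t$ sends the $g_l$ to the standard basis. Hence $F/kF\cong(\mathbb Z/k)^t\oplus F/(kF+R)$, which gives equality. If $\sum c_lg_l\in kF$, applying $\phi$ shows that $k$ divides every $c_l$. ∎

*Proof of Theorem 1.1(i).* Restriction to the coordinates in $V_1$ gives a surjection $Q\to\mathcal D$. Thus $\Gamma$ surjects onto a quotient of $\mathcal D$ by $m$ elements. Lemma 2.1 gives $r_k(\Gamma)\ge N_k-m$ for every prime power $k$, and (5) finishes the proof. ∎

**Definition 2.2.** The graph is *generic* if all $d_i\ge1$ and the following hold modulo $p$ for every prime power $k=p^a$.

- If $N_k<m$, then $A_{I_k}$ has rank $N_k$.
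- If $N_k\ge m$, then $A_{I_k}$ has rank $m-1$ and $B^{I_k}$ has rank $m$.

**Proposition 2.3.** *Every generic graph satisfies (4).*

*Proof.* The matrix $(-D\ \ A)$ and its transpose have the same invariant factors. Hence $T$ is isomorphic to the quotient of $\mathcal D$ by the columns of $A$. These columns sum to zero in $\mathcal D$, so any $m-1$ of them generate the same subgroup.

If $N_k\ge m$, any $m-1$ columns of $A_{I_k}$ are independent modulo $p$. Lemma 2.1 gives $r_k(T)=N_k-m+1$, and so $r_k(Q)=N_k$.

If $N_k<m$, the columns of $A_{I_k}$ span $\mathbb F_p^{I_k}$. By Nakayama's lemma, the $p$-part of $T$ is then generated by the images of the $p$-parts of those $\mathbb Z/d_i$ with $k\nmid d_i$. So $r_k(T)=0$.

Fix $p$, and let $K\ge0$ be maximal with $N_{p^K}\ge m$. We have shown that $p^K$ kills the Sylow $p$-subgroup $T_p$ of $T$. Let $R=\langle Y_j\rangle\subseteq Q$. For $k=p^a$ with $1\le a\le K$, restriction gives a map $Q\to(\mathbb Z/k)^{I_k}$ that sends the $Y_j$ to the rows of $B^{I_k}$. By Lemma 2.1,
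$$r_{p^a}(\Gamma)=N_{p^a}-m=r_{p^a}(\Delta)\qquad(1\le a\le K).$$
The lemma also gives $R\cap p^KQ=p^KR$, which is trivially true when $K=0$. Therefore
$$p^K\Gamma\cong p^KQ/p^KR\cong Q/(R+T_p).$$
The last group maps onto $H$ with finite kernel of order prime to $p$. So $r_{p^{K+a}}(\Gamma)=r_{p^a}(H)$ for all $a\ge1$. Since $r_{p^a}(\Delta)=0$ for $a>K$, equation (5) gives (4). ∎

## 3. Full rank at every prime power

In this section we verify the rank conditions for all prime powers simultaneously.

**Proposition 3.1.** *The graph is generic with probability $1-o(1)$.*

We use Odlyzko's lemma [O]: over any field, a vector of independent Bernoulli($q$) entries lies in a given subspace of codimension $t$ with probability at most $\gamma^t$. The next lemma is a standard consequence of bounds of this kind.

**Lemma 3.2.** *Let $\xi_1,\dots,\xi_N$ be independent random vectors in a space of dimension $h$, and let $0<\lambda<1$. Suppose $\mathbb P(\xi_l\in W)\le\lambda^{\operatorname{codim}W}$ for all $l$ and all subspaces $W$. Then the vectors have rank $\min(N,h)$ except with probability $O_\lambda(\lambda^{|N-h|/2})$.*

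*Proof.* Expose the vectors in order. If $N\le h$, the failure probability is at most $\sum_{l\le N}\lambda^{h-l+1}$.

If $N>h$, let $G_t$ count the steps at which the current span has codimension $t\ge1$ and does not grow. Conditionally on the history before codimension $t$ is reached, $\mathbb P(G_t\ge g)\le\lambda^{tg}$. Hence
$$\mathbb E\,\lambda^{-\sum_tG_t/2}\le\prod_{t\ge1}(1-\lambda^{t-1/2})^{-1}<\infty.$$
Failure forces $\sum_tG_t>N-h$, so Markov's inequality applies. ∎

Since $I_k$ depends on the degrees, we need Odlyzko's lemma for a row with prescribed sum.

**Lemma 3.3.** *For $0<\delta<1/2$ there is $\lambda<1$ with the following property. Let $\xi$ be uniform among the vectors in $\{0,1\}^m$ with $d$ ones, where $\delta m\le d\le(1-\delta)m$. If $W\subseteq\mathbb F_p^m$ has codimension $t\ge1$, then $\mathbb P(\xi\in W)\le\lambda^{t-1}$.*

*Proof.* There are $t$ coordinates such that a vector in $W$ is determined by its other coordinates. So
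$$\mathbb P(\xi\in W)\le\sum_{w=0}^t\binom{m-t}{d-w}\Big/\binom md .$$
Each term is the probability of one prescribed pattern on $t$ coordinates. While fewer than $\delta m/2$ coordinates have been revealed, the next takes a prescribed value with probability at most $1-\delta/2$. The sum is therefore at most $(t+1)(1-\delta/2)^{\delta t/2}$.

If $t\ge2$, then $W$ has a nonconstant normal vector $y$, say with $y_1\ne y_2$. With probability at least $\delta$ we have $\xi_1\ne\xi_2$, and then swapping these entries changes $\xi\cdot y$. So also $\mathbb P(\xi\in W)\le1-\delta/2$. The two bounds together give the lemma. ∎

We record two facts about $b(d)=\mathbb P(\mathrm{Bin}(m,q)=d)$. Let $d_0$ be a mode, and let $b_*=b(d_0)\sim(2\pi\mu m)^{-1/2}$. Each set $\{d:b(d)>s\}$ is an interval. The number of multiples of $k$ in it differs from its size divided by $k$ by at most one. Integrating over $s\in(0,b_*)$ gives
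$$|\theta_k-1/k|\le b_*.\tag{6}$$
The second difference of $\log b$ at $d$ is $\log\frac{d(m-d)}{(d+1)(m-d+1)}\le-1/m$. So for integers $u,w\ge0$,
$$b(d_0\pm(u+w))\le b(d_0\pm u)\exp\Big(-\frac{w(2u+w-1)}{2m}\Big).\tag{7}$$

**Lemma 3.4.** *For each fixed $c>0$ we have $\sum_k\mathbb E\,e^{-c|N_k-m|}=o(1)$, where $k$ runs over the prime powers up to $m$.*

*Proof.* We have $N_k\sim\mathrm{Bin}(n,\theta_k)$, and $\theta_k\le2/3$ by (6). Call $k$ *critical* if $|n\theta_k-m|\le m^{3/4}$.

For noncritical $k$, Chernoff's bound gives $\mathbb P(|N_k-m|\le m^{3/4}/2)\le e^{-\Omega(\sqrt m)}$. These $k$ contribute $o(1)$ in total. For critical $k$, the variance of $N_k$ is at least $m/4$. All its point probabilities are then $O(m^{-1/2})$, and so is its term in the sum. It suffices to show that there are $o(\sqrt m)$ critical $k$.

By Chebyshev's estimate, there are $o(\sqrt m)$ proper prime powers up to $m$ and $o(\sqrt m)$ primes up to $\sqrt{m\log m}$. Let $p>\sqrt{m\log m}$ be a critical prime, and let $d$ be a multiple of $p$ maximizing $b(d)$. By (7), $b(d)\le\theta_p\le3b(d)$, so
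$$m/4\le nb(d)\le2m.\tag{8}$$
Since $nb(0)\le1$, we have $1\le d\le m$. Then $p$ is the only prime factor of $d$ above $\sqrt m$, so $d$ determines $p$. We count the possible $d$.

Fix $L\ge1$. By (7), only $O(1+\sqrt m/L)$ integers with $|d-d_0|\ge L\sqrt m$ satisfy (8).

If $|d-d_0|<L\sqrt m$, the local limit theorem bounds $b(d)/b_*$ below by a positive constant depending on $L$. By (7), the other multiples of $p$ contribute $o(b_*)$ to $\theta_p$. Thus $nb(d)=(1+o(1))m$, uniformly in $p$. By (7) again, two such values of $d$ on the same side of $d_0$ differ by $o(\sqrt m)$.

The total is $O(\sqrt m/L)+o(\sqrt m)$, and $L$ was arbitrary. ∎

*Proof of Proposition 3.1.* By (3), $nb(d)\le\binom md\gamma^{\varepsilon m}$. So for a small constant $\delta>0$,
$$\mathbb P\big(\delta m\le d_i\le(1-\delta)m\text{ for all }i\big)\ge1-e^{-cm}.\tag{9}$$
Condition on such a degree sequence. The rows of $A$ are then independent and uniform with their given sums, and the law of $B$ is unchanged.

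Let $k=p^a$. The rows of $A_{I_k}$ lie in the sum-zero hyperplane of $\mathbb F_p^m$, and by Lemma 3.3 they satisfy the hypothesis of Lemma 3.2 in that hyperplane. The columns of $B^{I_k}$ satisfy it in $\mathbb F_p^m$ by Odlyzko's lemma. Hence the condition at $k$ fails with probability at most $Ce^{-c|N_k-m|}$. For $k>m$ the set $I_k$ is empty. Now sum over $k$ and apply Lemma 3.4. ∎

## 4. Evolution over the final rows

We next find the distribution of $H$ modulo a fixed integer.

**Proposition 4.1.** *For fixed $a\ge2$, the pair $(A,H/aH)$ is within total variation distance $o(1)$ of $(A,H_\infty/aH_\infty)$.*

Call $A$ *good* if all $d_i\ge1$ and, for every prime $p\le m^3$, the kernel of $A$ on $\mathbb F_p^m$ has dimension at most $\sqrt m$. Apply Lemma 3.2 to the first $m-\lfloor\sqrt m\rfloor$ columns of $A$. Together with (9), this shows that $A$ is good with probability $1-O(e^{-c\sqrt m})$.

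For good $A$, let
$$\mathcal K=\{(x,y)\in\mathbb Z^{n+m}:Dx=Ay\}.$$
This is a saturated lattice of rank $m$, and $\mathrm{Hom}(\Lambda,\mathbb Z)=\mathcal K/\mathbb Z\mathbf 1$. Its reduction $\mathcal K_p\subseteq\mathbb F_p^{n+m}$ has dimension $m$. Since $\Lambda$ is free, $\mathrm{Hom}(\Lambda,\mathbb F_p)=\mathcal K_p/\mathbb F_p\mathbf 1$. The full solution space of $Dx=Ay$ modulo $p$ can be far larger than $\mathcal K_p$. Working in $\mathcal K_p$ is what lets us dispense with the condition $m>n/p$.

For $J\subseteq V_2$, call $v\in\mathcal K_p$ a *$J$-normal vector* if it is nonconstant and $Y_j\cdot v=0$ for all $j\notin J$. Put $t=\lceil2\sqrt m\rceil$.

**Lemma 4.2.** *There is $c_1>0$ such that, conditionally on any good $A$, the following hold for each prime $p\le m^3$.*

(a) *Any given $m-t$ of the $Y_j$ are independent in $\Lambda/p\Lambda$ with probability $1-O(\gamma^{\sqrt m})$.*

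(b) *With probability $1-O(e^{-cm})$, every set of at most $c_1m$ of the $Y_j$ is independent in $\Lambda/p\Lambda$.*

*Proof.* Let $W\subseteq\Lambda/p\Lambda$ have codimension $l$. Identify its annihilator with an $l$-dimensional space of vectors $(x,y)\in\mathcal K_p$ having $y_j=0$. On this space $Y_j\cdot v=\sum_iB_{ji}x_i$. If $x=0$ then $Ay=0$, so the vectors $x$ form a space of dimension at least $l-\sqrt m$. Odlyzko's lemma gives
$$\mathbb P(Y_j\in W\mid A)\le\gamma^{\,l-\sqrt m}.$$
Exposing the rows in order, we see that any given $s$ of them are dependent with probability $O(\gamma^{m-s-\sqrt m})$. This proves (a). For small $c_1$, a union bound proves (b). ∎

**Lemma 4.3 (Normal vectors are not sparse).** *There is $c_0>0$ with the following property. Let $p\le m^3$ and $|J|\le t$. The probability that $A$ is good and some $J$-normal vector $(x,y)$ has $x$ within Hamming distance $c_0m$ of a constant vector is $O(e^{-cm})$.*

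*Proof.* After subtracting a multiple of $\mathbf 1$, we may assume $|\operatorname{supp}x|\le c_0m$.

Suppose first that $x=0$. Then $y\ne0$, $Ay=0$, and $y$ is supported on $J'=J\cup\{j:p\mid e_j\}$. This set depends only on $B$. The events $p\mid e_j$ are independent and have probability at most $\gamma$. So $|J'|\le(1+\gamma)m/2$ except with probability $e^{-cm}$. In that case, by Lemma 3.2, the columns of $A^{J'}$ are dependent modulo $p$ with probability $O(e^{-cm})$.

Now suppose $x\ne0$, so that $x$ is nonconstant. Condition on a good $A$. Choose $I\subseteq V_1$ with $|I|\le m$ such that, on $\mathcal K_p$, the equation $x|_I=0$ implies $x=0$. For $S\subseteq I$ with $|S|\le c_0m$, let $\mathcal K(S)$ be the subspace of $\mathcal K_p$ on which $x|_{I\setminus S}=0$. Its dimension is at most $|S|+\sqrt m\le2c_0m$.

Our vector lies in some $\mathcal K(S)$. There is a set $J''\subseteq V_2\setminus J$ of at most $2c_0m$ rows that span, as functionals on $\mathcal K(S)$, all the rows outside $J$.

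Fix $S$ and $J''$, and expose the rows in $J''$. By a fixed rule, choose a vector in $\mathcal K(S)$ that is orthogonal to them and has nonconstant $x$-part. On the event in question, such a vector exists and is orthogonal to all the remaining rows outside $J$. Each of these rows is orthogonal to it with probability at most $\gamma$. The total probability is at most
$$\binom m{\le c_0m}\binom m{\le2c_0m}\gamma^{m-t-2c_0m},$$
which is $O(e^{-cm})$ for small $c_0$. ∎

*Proof of Proposition 4.1.* Fix $J$ with $|J|=t$, and expose $A$ and the $Y_j$ with $j\notin J$. With probability $1-o(1)$, the matrix $A$ is good and the following hold for every $p\mid a$: the exposed $Y_j$ are independent in $\Lambda/p\Lambda$, and there is no $J$-normal vector as in Lemma 4.3. Then
$$\Lambda'=\Lambda/(a\Lambda+\langle Y_j:j\notin J\rangle)\cong(\mathbb Z/a)^{t-1}.$$

A character of $\Lambda'$ of order $a'>1$ has the form $\chi(Y)=\exp(2\pi\mathrm i\,Y\cdot v/a')$ with $v=(x,y)\in\mathcal K$. Take a prime $p\mid a'$. The character $\chi^{a'/p}$ is nontrivial, so $v$ is $J$-normal modulo $p$. For each $j\in J$ we therefore have $x_i\not\equiv y_j\pmod{a'}$ for at least $c_0m$ indices $i$. It follows that
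$$|\mathbb E\chi(Y_j)|=\prod_i\big|1-q+qe^{2\pi\mathrm i(x_i-y_j)/a'}\big|\le e^{-cm/a^2}.$$
By Fourier inversion, the last $t$ rows are within total variation distance $ta^te^{-cm/a^2}=o(1)$ of independent uniform elements of $\Lambda'$.

The quotient of $(\mathbb Z/a)^{t-1}$ by $t$ independent uniform elements converges in distribution to $H_\infty/aH_\infty$ as $t\to\infty$ [W, Corollary 3.4]. On a countable set this is convergence in total variation. ∎

## 5. Large primes

In this section we show that large primes are unlikely to contribute to $H$, even when they contribute to $\Gamma$.

**Proposition 5.1.** *For fixed $P\ge2$,*
$$\mathbb P(H/pH\ne0\text{ for some prime }p>P)\le C/P+o(1).$$

The main step is Proposition 5.5, which says that normal vectors are unstructured modulo all primes $p>m$ at once.

Let $\eta_i$ be independent, equal to $1$ and $-1$ with probability $\mu/2$ each and to $0$ otherwise. For vectors $u,w$ over $\mathbb F_p$, define
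$$\rho_0(u)=\mathbb P\Big(\sum_i\eta_iu_i=0\Big)=\frac1p\sum_{\xi\in\mathbb F_p}\prod_i\Big(1-\mu+\mu\cos\frac{2\pi\xi u_i}p\Big),\qquad \rho(w)=\max_{a\in\mathbb F_p}\rho_0(w-a\mathbf 1).$$
The factors lie in $[0,1]$, so deleting coordinates cannot decrease $\rho_0$. In particular $\rho(w)\le1-\mu$ for nonconstant $w$. Since $|1-q+qe^{\mathrm i\phi}|\le1-\mu+\mu\cos\phi$, every fixed $v=(x,y)\in\mathbb F_p^{n+m}$ satisfies
$$\mathbb P(X_i\cdot v=0)\le\rho(y),\qquad\mathbb P(Y_j\cdot v=0)\le\rho(x).\tag{10}$$
If $u$ has $s\geq1$ nonzero coordinates, Hölder's inequality gives
$$\rho_0(u)\le\frac1p\sum_{|\xi|\le p/2}e^{-8\mu s\xi^2/p^2}\le\frac1p+\frac C{\sqrt s}.\tag{11}$$

The following lemma uses the method of Halász [H], in a form close to [CJMS, Lemma 7]. We include its short proof.

**Lemma 5.2.** *Suppose $u$ has $h$ disjoint subvectors, each with $\rho_0\le\tau<1/2$. Then $\rho_0(u)\le1/p+7\tau/\sqrt h$.*

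*Proof.* By Hölder's inequality, $\rho_0(u)\le p^{-1}\sum_\xi\varphi(\xi)^h$, where $\varphi$ is the characteristic function of the sum $Z=\sum\eta_iu_i$ over one of the subvectors. We have $1-\varphi(\xi)=\frac12\mathbb E|1-e^{2\pi\mathrm i\xi Z/p}|^2$, so $\sqrt{1-\varphi}$ is subadditive.

Let $L_s=\{\xi:1-\varphi(\xi)\le s\}$. Markov's inequality gives $|L_{1/2}|\le2\tau p<p$. For $0<s\le1/2$, the sum of $\lfloor(2s)^{-1/2}\rfloor$ copies of $L_s$ lies in $L_{1/2}$. The Cauchy–Davenport theorem then gives $|L_s|-1\le6\sqrt s\,\tau p$. Treating $0$, the rest of $L_{1/2}$, and its complement separately, we get
$$\frac1p\sum_\xi\varphi(\xi)^h\le\frac1p+6\tau\int_0^\infty he^{-hs}\sqrt s\,ds+2^{1-h}\tau\le\frac1p+\frac{7\tau}{\sqrt h}.\qquad∎$$

**Lemma 5.3 (Integer templates).** *Let $N\ge m$. For each integer $1\le f\le m^{10}$ there is a set $\mathcal T_f$ of matrices with $N$ rows, $O(\log m)$ columns and entries in $\{0,\pm1\}$, with*
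$$|\mathcal T_f|\le f^N\exp(O(\log^3N)),$$
*such that the following holds. Let $p$ be any odd prime, and let $w\in\mathbb F_p^N$ have $\rho(w)\ge\max(2/p,m^{-10})$. Then $w=\Phi z$ for some vector $z$ over $\mathbb F_p$ and some $\Phi\in\mathcal T_f$, where $f=1$ or $f\le1/(2\rho(w))$.*

*Proof.* We begin with the greedy argument of [CJMS]. Choose $u=w-a\mathbf 1$ with $\rho_0(u)=\rho(w)$. For a set $S$ of indices put
$$Z_S=\sum_{i\in S}\eta_iu_i,\qquad\tau_S=\mathbb P(Z_S=0),\qquad F_S=\{g\in\mathbb F_p:\mathbb P(Z_S=g)>\tau_S/2\}.$$
Then $|F_S|\le2/\tau_S$. If $\tau_S\ge1/2$, symmetry gives $F_S=\{0\}$. If $i\notin S$ and $u_i\notin F_S$, then
$$\tau_{S\cup\{i\}}=(1-\mu)\tau_S+\mu\,\mathbb P(Z_S=u_i)\le(1-\mu/2)\tau_S.$$
Start from the empty set and add such indices for as long as possible. Since $\tau_S\ge m^{-10}$ throughout, this stops within $\ell=O(\log m)$ steps.

Run this process $h=56^2$ times, each time using only indices not used before. Let $S^*$ be the union of the resulting sets. Let $S$ be the one with the largest $\tau_S$, and put $f=|F_S|$. Then $u_i\in F_S$ for all $i\notin S^*$. If $\tau_S\ge1/2$, then $f=1$. Otherwise Lemma 5.2 and $\rho(w)\ge2/p$ give $\rho(w)\le14\tau_S/\sqrt h$, and so $f\rho(w)\le1/2$.

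We now describe $F_S$ without reference to $p$. Let $\mathcal R\subseteq\mathbb Z^S$ be the group generated by the vectors $\sigma\in\{0,\pm1,\pm2\}^S$ with $\sum\sigma_iu_i=0$. Two vectors in $\{0,\pm1\}^S$ give the same value of $Z_S$ exactly when they are congruent modulo $\mathcal R$. So $\mathcal R$ determines which $f$ congruence classes correspond to $F_S$. Represent each by its lexicographically first vector in $\{0,\pm1\}^S$.

At most $\ell$ of the generators span $\mathcal R$ rationally, and they generate a subgroup of index at most $2^\ell\ell!$. Each further generator that enlarges this subgroup at least halves the index. So $O(\ell^2)$ generators suffice. Over all primes together, there are therefore only $\exp(O(\ell^3))$ possibilities for $\mathcal R$, given $S$.

Take $z=(a,(u_i)_{i\in S^*})$. For $i\in S^*$, row $i$ of $\Phi$ expresses $w_i=a+u_i$. For $i\notin S^*$, it expresses $w_i=a+\sum_{l\in S}\sigma_lu_l$, where $\sigma$ is one of the $f$ representatives. Let $\mathcal T_f$ consist of all matrices that arise in this way. There are $N^{O(\ell)}$ choices of $S$ and $S^*$, then $\exp(O(\ell^3))$ choices of $\mathcal R$, and at most $f^N$ choices of rows. ∎

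The next lemma handles all primes for one template. Fixing a few spanning rows before exposing the others is a classical device in the singularity problem; see [KKS].

**Lemma 5.4.** *Let $R_1,\dots,R_N$ be independent random vectors in $\mathbb Z^r$, where $2r\le N$, with entries at most $e^h$ in absolute value ($h\ge0$). Let $\mathcal B$ be a fixed set of pairs $(p,z)$ with $p$ prime and $z\in\mathbb F_p^r$. Suppose $\mathbb P(R_l\cdot z=0)\le\lambda\le1$ for all $l$ and all $(p,z)\in\mathcal B$. Then the probability that some pair in $\mathcal B$ is orthogonal to all the $R_l$ is at most*
$$(N+1)^{2r}\,\big(1+2r(h+r)\big)\,\lambda^{N-2r}.$$

*Proof.* Suppose $(p,z)$ is such a pair. Let $S_1$ index a basis of the span of the $R_l$ over $\mathbb Q$, and let $S_2$ index a basis of their span modulo $p$. There are at most $(N+1)^{2r}$ choices of $(S_1,S_2)$. Fix one, and expose these vectors.

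Let $\Theta$ be the first nonzero maximal minor of the vectors in $S_1$, with $\Theta=1$ if $S_1$ is empty. Since $|\Theta|\le r!\,e^{rh}$, it has at most $2r(h+r)$ prime factors. Among the pairs in $\mathcal B$ orthogonal to the exposed vectors, select by a fixed rule one candidate for each prime dividing $\Theta$. Select one more whose prime does not divide $\Theta$. Omit any candidate that does not exist.

On the event in question, some candidate is orthogonal to every $R_l$. If $p\mid\Theta$, the candidate at $p$ exists and has this property, by the choice of $S_2$. If $p\nmid\Theta$, the last candidate exists. It has this property because, by Cramer's rule, each $\Theta R_l$ is an integer combination of the vectors in $S_1$.

The candidates depend only on the exposed vectors. Each is orthogonal to all the other vectors with probability at most $\lambda^{N-2r}$. ∎

**Proposition 5.5.** *Fix $J\subseteq V_2$ with $|J|=2$. With probability $1-O(e^{-\sqrt m})$, the following holds for all primes $p>m$. Every nonconstant $v=(x,y)\in\mathbb F_p^{n+m}$ orthogonal to all $X_i$ and to all $Y_j$ with $j\notin J$ satisfies*
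$$\rho(x)\le\max(2/p,m^{-10}).$$

*Proof.* Suppose $v$ violates the bound. By (9) we may disregard the event that some $d_i=0$. Then $D$ is invertible modulo $p$ and $x=D^{-1}Ay$. Hence $y$ is nonconstant, and $\rho(y)\le1-\mu$.

Apply Lemma 5.3 to whichever of $x,y$ has the larger value of $\rho$, choosing $y$ in a tie. We obtain $\Phi\in\mathcal T_f$ with
$$\min(\rho(x),\rho(y))\le\lambda_f:=(1-\mu)/f.$$
We bound the probability of each case.

*Case 1: $y=\Phi z$ and $\rho(x)\le\lambda_f$.* Condition on $A$. As $m!$ is invertible modulo $p$, the vector $v$ lies in the image modulo $p$ of the integer matrix
$$\Psi=m!\begin{pmatrix}D^{-1}A\Phi\\ \Phi\end{pmatrix}.$$
Apply Lemma 5.4 to the vectors $Y_j\Psi$ with $j\notin J$. Let $\mathcal B$ consist of the pairs $(p,z)$ for which the $x$-part of $\Psi z$ has $\rho\le\lambda_f$. The hypothesis holds by (10), with $N=m-2$, $r=O(\log m)$ and $h=O(m\log m)$. Summing over $f$ and $\Phi$ gives at most
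$$\sum_{f\le m^{10}}f^me^{O(\log^3m)}\lambda_f^{\,m-O(\log m)}\le(1-\mu)^me^{O(\log^3m)}.$$

*Case 2: $x=\Phi z$ and $\rho(y)\le\lambda_f$.* For a prime $p>m$, (6) with $n$ in place of $m$ shows that the expected number of $j$ with $p\mid e_j$ is $O(\sqrt n)$. Use Chernoff's bound and a union bound over $p\le n$. Outside an event of probability $O(e^{-n^{2/3}})$, all $e_j$ are positive and no prime above $m$ divides more than $n^{2/3}$ of them. Condition on such a $B$.

Let $J'=J\cup\{j:p\mid e_j\}$. For $j\notin J'$ we have $y_j=(B\Phi z)_j/e_j$. Thus $v$ is a linear function of $(z,y|_{J'})$, with rational coefficients depending only on $B$, $\Phi$ and $J'$. Clear denominators by multiplying by $\prod_{j\notin J'}e_j$, which is at most $n^m$ and prime to $p$. Then $v$ lies in the image modulo $p$ of an integer matrix $\Psi=\Psi(B,\Phi,J')$ with $r=O(n^{2/3})$ columns.

Apply Lemma 5.4 to the $n$ vectors $X_i\Psi$, with $h=O(m\log n)$. Now $\mathcal B$ consists of the pairs for which the $y$-part of $\Psi z$ has $\rho\le\lambda_f$. Summing over $f$, $\Phi$ and all $J'$ of size at most $n^{2/3}+2$ gives at most
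$$\sum_{f\le m^{10}}f^ne^{O(n^{2/3}\log n)}\lambda_f^{\,n-O(n^{2/3})}\le(1-\mu)^ne^{O(n^{2/3}\log n)}.\qquad∎$$

*Proof of Proposition 5.1.* Suppose $A$ is good. For each pair $J=\{j_1,j_2\}$, choose $v_J=(x,y)\in\mathcal K$ with coprime entries, with $y_{j_1}=0$, and orthogonal to the $Y_j$ with $j\notin J$. Make the choice depend only on $A$ and those rows.

Such a vector exists and can be taken of controlled size. After substituting $x=D^{-1}Ay$ and multiplying by $m!$, the conditions are $m-1$ integer equations in $m$ unknowns, with coefficients at most $2n\,m!$. Cramer's rule gives a choice of $v_J$ with entries at most $\exp(O(m^2\log m))$. So $|Y_j\cdot v_J|\le2^{m^3}$ for all $j$. Modulo every prime, $v_J$ is nonzero and has a zero entry, so it is $J$-normal.

Let $\mathcal E_J$ be the event that $A$ is good, that there is no $J$-normal vector as in Lemma 4.3 for any $p\le m$, and that the conclusion of Proposition 5.5 holds for $J$. It does not depend on the rows in $J$. With probability $1-o(1)$, all the $\mathcal E_J$ hold.

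Condition on all rows of $M$ except the two in $J$, with $\mathcal E_J$ holding. By (10) and (11), the two events $p\mid Y_j\cdot v_J$ for $j\in J$ are independent, and each has probability at most
$$\beta_p=\begin{cases}1/p+C/\sqrt m,&p\le m,\\ \max(2/p,m^{-10}),&p>m.\end{cases}$$
Let $\mathcal F_{J,p}$ be the event that $\mathcal E_J$ and both divisibilities hold. Then $\mathbb P(\mathcal F_{J,p})\le\beta_p^2$.

Suppose $H/pH\ne0$. The $m$ vectors $Y_j$ then span at most $m-2$ dimensions of $\Lambda/p\Lambda$, so their space of linear relations has dimension at least two. Choose $j_1$ in the support of a nonzero relation. Then choose $j_2$ in the support of a nonzero relation that vanishes at $j_1$. Both rows of $J=\{j_1,j_2\}$ lie in the span of the other $Y_j$. So $\mathcal F_{J,p}$ holds, provided $\mathcal E_J$ does.

*Primes $P<p\le m^3$.* We average over $J$, in the spirit of Rudelson and Vershynin [RV]. By Lemma 4.2(b), with probability $1-o(1)$ every nonzero relation modulo each of these primes has support larger than $c_1m$. The construction above then yields at least $c_1^2m^2/2$ pairs $J$. By Markov's inequality, these primes contribute probability at most
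$$o(1)+C\sum_{P<p\le m^3}\beta_p^2\le o(1)+\frac CP+\frac{C\,\#\{p\le m\}}m=\frac CP+o(1).$$

*Primes $p>m^3$.* Fix $J$. The events $\mathcal F_{J,p}$ with $m^3<p\le m^{10}$ have total probability $O(m^{-3})$. Reducing modulo one prime above $2m^{10}$ shows that, on $\mathcal E_J$, the integer $Y_{j_1}\cdot v_J$ vanishes with probability at most $m^{-10}$. If it is nonzero, it has at most $m^3$ prime factors. Each factor above $m^{10}$ divides $Y_{j_2}\cdot v_J$ with probability at most $2m^{-10}$. Hence
$$\mathbb P\Big(\bigcup_{p>m^3}\mathcal F_{J,p}\Big)=O(m^{-3}).$$
A union bound over the $\binom m2$ pairs completes the proof. ∎

## 6. Proof of Theorem 1.1

Part (i) was proved in Section 2, and (4) follows from Propositions 2.3 and 3.1. It remains to find the joint law of $A$ and $H$.

Fix a finite abelian group $F$ and an integer $P>|F|$, and put $a=|F|\prod_{p\le P}p$. A finitely generated abelian group $G$ is isomorphic to $F$ exactly when $G/aG\cong F$ and $G/pG=0$ for all $p>P$. By (2), the group $H_\infty$ violates the second condition with probability $O(1/P)$. Propositions 4.1 and 5.1 therefore give
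$$\mathbb E\,\big|\mathbb P(H\cong F\mid A)-\nu(F)\big|\le C/P+o(1).$$
As $P$ is arbitrary, the left side tends to zero. The total variation distance in the theorem equals
$$\sum_F\mathbb E\max\big(\nu(F)-\mathbb P(H\cong F\mid A),\,0\big).$$
Each term tends to zero and is at most $\nu(F)$. The sum tends to zero by dominated convergence. ∎

## 7. The limits of the rank law

*Proof of Theorem 1.2.* By (4), with high probability
$$r_p(\Gamma)=\max(N_p-m,\ r_p(H)).\tag{12}$$
So the rank law holds if $\mathbb P(N_p>m)\to0$. Conversely, Theorem 1.1 gives
$$\mathbb P(r_p(\Gamma)=0)=\mathbb P(N_p\le m)\,\mathbb P(r_p(H_\infty)=0)+o(1),$$
and $\mathbb P(r_p(H_\infty)=0)>0.43$ for every $p$. Thus the law holds exactly when $\mathbb P(N_p>m)\to0$.

If $(m-n\theta_p)/\sqrt m\to\infty$, this follows from Chebyshev's inequality. Otherwise $n\theta_p\ge m-L\sqrt m$ along a subsequence, for some constant $L>0$. Then $N_p$ stochastically dominates $\mathrm{Bin}(n,\theta')$, where $\theta'=(m-L\sqrt m)/n\le\theta_p\le2/3$. This variable has variance at least $m/4$. By the central limit theorem, it exceeds $m$ with probability bounded away from zero. This proves the criterion.

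By (6),
$$|n\theta_p-n/p|\le nb_*=(1+o(1))\,m_*\sqrt{m_*/m}.\tag{13}$$
So $m\ge(1+\varepsilon)(n/p+m_*)$ implies $m-n\theta_p\ge cm$, and the law holds.

(a) Here $m_*=o(n/p)$, which gives the first claim. If $m\sim\lambda n/p$, then (13) gives $n\theta_p\sim m/\lambda$, so the law fails for $\lambda<1$.

For (b) and (c), note that increasing $m$ by one moves $qm$ by less than one. By changing $m$ by $O(p)$, we can therefore place $qm$ within distance one of any prescribed point of $\mathbb R/p\mathbb Z$. In both parts $p=o(m)$, so this does not affect the asymptotic size of $m$.

(b) Choose $m\sim\lambda n/p$ with $qm$ within distance one of $p\mathbb Z$. Then $p/\sqrt{\mu m}\to s=(\kappa^3/(\mu\lambda))^{1/2}$. The local limit theorem, Fatou's lemma and Poisson summation give
$$\liminf p\theta_p\ge\frac s{\sqrt{2\pi}}\sum_{l\in\mathbb Z}e^{-s^2l^2/2}=\sum_{l\in\mathbb Z}e^{-2\pi^2l^2/s^2}.$$
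The right side is continuous in $\lambda$ and exceeds $1$ at $\lambda=1$. So it exceeds $\lambda$ for some $\lambda>1$. For this $\lambda$ we have $\liminf n\theta_p/m>1$, and the law fails.

(c) For $m\sim\lambda m_*$ we have $p/\sqrt m\to\infty$ and $nb_*\sim\lambda^{-1/2}m_*$. First choose $m$ with $qm$ at distance at least $p/3$ from $p\mathbb Z$. Then (7) gives $\theta_p=o(b_*)$. So $n\theta_p=o(m)$, and the law holds.

Next choose $m$ with $qm$ within distance one of $p\mathbb Z$. The local limit theorem and (6) give $\theta_p\sim b_*$. So $N_p=(\lambda^{-1/2}+o(1))m_*$ with high probability. Since $p\to\infty$, we also have $r_p(H)=0$ with high probability, and (12) gives the stated rank. ∎

*Proof of Corollary 1.3.* By passing to subsequences, we may assume that $m\le0.4n$ throughout or that $m>0.4n$ throughout. In the first case $u=-\infty$, and $r_2(\Gamma)\ge N_2-m\to\infty$ in probability.

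In the second case, (6), (9) and Chernoff's bound show that with high probability $N_k<m$ for all $k\ge3$. Then $\Delta$ is trivial exactly when $N_2\le m$. Since $\theta_2=\frac12+\frac12(1-2q)^m$, the central limit theorem gives
$$\mathbb P(N_2\le m)\to\mathbb P(\mathcal N\le u),\qquad\mathbb P(m<N_2\le m+|F|)\to0.$$
If $N_2>m+|F|$, then $\Gamma\not\cong F$. Hence $\mathbb P(\Gamma\cong F)=\mathbb P(N_2\le m,\ H\cong F)+o(1)$, and Theorem 1.1(ii) gives the limit. ∎

*Proof of Proposition 1.4.* The set $I_m$ consists of the vertices of out-degree $0$ or $m$. Its size $N_m$ is binomial with mean at least $n\gamma^m$, so $N_m\to\infty$ in probability.

Modulo the prime $m$, each row $X_i$ with $i\in I_m$ is zero or the indicator vector of $V_2$. So $M$ has corank at least $N_m-1$ modulo $m$. With high probability,
$$r_m(\Gamma)\ge N_m-2>\max(N_m-m,0)=r_m(\Delta).$$
Equation (4) would then force $m\mid s_1(H)$. If $H$ converges in distribution to $H_\infty$, this event has probability tending to zero. ∎
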